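\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}
\usepackage{theorem}
\theorembodyfont{\upshape}
\theoremheaderfont{\bfseries}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof:} }{\hfill$\square$\par\medskip}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{The Exact Worst-Case Value of Priority Levels\\ in a Polling Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a cyclic polling system with Poisson arrivals, finite second moments, and gated, exhaustive or globally gated service. Customers are divided over nonpreemptive priority levels according to their service times, in the best possible way. For every number of levels $K$ we determine exactly which pairs of normalised mean waiting times can occur in a queue under $K$ levels and under shortest-job-first, as the service time distribution varies. This yields the exact worst-case ratio of the two at every load. We also find the largest share of the remaining gap to shortest-job-first that is guaranteed to be closed when the total number of levels, in one or several queues, is raised from $K$ to $M$. It depends on $M/K$ only, and equals $1/2$, $0.7769\ldots$ and $0.8783\ldots$ for $M/K=2,3,4$. The worst cases are constructed from a random walk with uniform steps. The results also hold for the nonpreemptive $M/G/1$ queue.
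\end{abstract}

\section{Introduction}\label{intro}

In a polling model one server attends to queues $Q_1,\dots,Q_N$ in turn. Boon, Adan and Boxma \cite{bab} analyse such a model with $K_i$ priority levels in $Q_i$, and obtain the waiting time distribution of every level under gated, exhaustive and globally gated service. If short jobs are placed in the high levels, the mean waiting time falls from its First-Come-First-Served (FCFS) value towards its shortest-job-first (SJF) value as levels are added.

Our motivation comes from the numerical example in \cite{bab}. It has exponential service times, and three or four levels deliver almost everything that SJF can. A designer who is limited to a few levels would like to know whether this holds for other distributions and loads. So we ask how far the best system with $K$ levels can still be improved, and how much of that improvement is certain to be obtained by adding a given number of levels.

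The mean waiting time under SJF in polling systems, and the choice of thresholds between levels, are treated by Wierman, Winands and Boxma \cite{wwb}; see also \cite{bab2}. For a single queue, Scully and Harchol-Balter \cite{shb} investigate numerically how many levels are needed. Chen and Dong \cite{cd} derive the heavy-traffic scaling of a two-level rule, and rules that use very little size information are analysed in \cite{llsw,mitz}. Coarse priorities in pricing models are studied in \cite{glo,nr}. In economics, Wilson \cite{wilson} shows that $K$ classes of priority service lose $O(K^{-2})$ in a fixed model, and McAfee \cite{mcafee} shows that, under hazard rate conditions, two classes give half of the gain of assortative matching. For gated service, our problem turns out to be that of grouping data so as to preserve the Gini coefficient. Optimality conditions for such groupings are given in \cite{am,ds}. The sharp bound for two groups is the classical inequality $G\le P(2-P)$ between the Gini index $G$ and the Pietra index $P$. We are not aware of published sharp bounds, over all distributions, for three or more levels.

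The present paper gives such bounds for every number of levels. We assume Poisson arrivals, finite second moments, and nonpreemptive levels that are assigned on arrival, independently of the state of the system. The preemptive resume variant in \cite{bab} is not covered. There are three main results.
\begin{enumerate}
\item Theorem \ref{region} describes all pairs of normalised mean waiting times that a queue can have under $K$ optimal levels and under SJF.
\item Theorem \ref{ratio} gives the supremum of their ratio at every load. For exhaustive service it behaves as $\frac12\big(2/(K!\,(1-\rho_i))\big)^{1/K}$ when the load $\rho_i$ of the queue tends to 1.
\item Theorem \ref{budget} concerns a total number of levels that is divided optimally over a set of queues. Raising it from $K$ to $M$ closes at least a fraction $c(M/K)$ of the gap to SJF, where $c(\cdot)$ is the largest eigenvalue of an explicit integral operator. No larger fraction can be guaranteed, whatever the loads.
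\end{enumerate}
For instance, four levels in a queue always give at least $87.8\%$ of the gain of SJF over FCFS. Yet in an exhaustive queue with load $0.99$, the best four levels can leave a mean waiting time that is $54\%$ above that of SJF.

Three classical ideas are used in the proofs. Averaging over a one-parameter family of inscribed polygons is due to Sas \cite{sas}. For closed curves it leads to the ellipse; our curves have fixed ends, which requires a different family and gives different extremal curves. The exchange argument in Lemma \ref{dowker} is that of Dowker \cite{dowker}. The principle that an ordered continuous family of stationary configurations is globally optimal is known from the calculus of variations and Aubry--Mather theory, cf.\ \cite{bangert}.

Section \ref{model} recalls the mean waiting times from \cite{bab} and reduces the three disciplines to one problem about convex curves. That problem is solved in Section \ref{worst}. Sections \ref{one} (one queue) and \ref{several} (adding levels) contain the main results, and Section \ref{numerical} gives closed forms and numerical values.

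\section{The priority polling model}\label{model}

Customers arrive at $Q_i$ in a Poisson stream of rate $\lambda_i>0$. Their service time $B_i$ has a positive mean, and $\rho_i=\lambda_iE(B_i)$ with $\sum_i\rho_i<1$. The switch-over times $S_i$ have a positive total mean. All second moments are finite, and the usual independence assumptions are made. Either each queue is gated or exhaustive, or the whole system is globally gated.

An \emph{assignment} with $K$ levels gives each customer of $Q_i$ a level in $\{1,\dots,K\}$, on the basis of his own service time and independent randomisation. Level 1 has the highest priority, priorities are nonpreemptive, and each level is served FCFS. Levels may be empty.

\subsection{Mean waiting times}

Let $u_k$ be the fraction of the customers of $Q_i$ in levels $1,\dots,k$, and let $\ell_k$ be the fraction of $\rho_i$ that they bring. By Sections 3.4 and 4.4 of \cite{bab}, the mean waiting time at level $k$ is
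\begin{equation}\label{means}
E(W_{ik})=\begin{cases}
(1+\rho_i\ell_{k-1}+\rho_i\ell_k)E(C_{i,\mathit{res}}),&\text{gated},\\[1ex]
\sum_{j<i}E(S_j)+\big(1+2\sum_{j<i}\rho_j+\rho_i\ell_{k-1}+\rho_i\ell_k\big)E(C_{1,\mathit{res}}),&\text{globally gated},\\[1ex]
\dfrac{\lambda_iE(B_i^2)/2+(1-\rho_i)E(I_{i,\mathit{res}})}{(1-\rho_i\ell_{k-1})(1-\rho_i\ell_k)},&\text{exhaustive}.
\end{cases}
\end{equation}
The mean residual cycle and intervisit times $E(C_{i,\mathit{res}})$ and $E(I_{i,\mathit{res}})$ do not depend on the assignment in any queue. For given arrival rates, mean service times and switch-over times, they are continuous functions of $E(B_1^2),\dots,E(B_N^2)$, see \cite{bly,wah}. With $E(I_{i,\mathit{res}})$ replaced by 0, the last line is Cobham's formula \cite{cobham}. Everything that we prove for exhaustive service therefore holds for the $M/G/1$ queue too.

Let $w_K$ be the infimum of $\sum_k(u_k-u_{k-1})E(W_{ik})$ over all assignments with $K$ levels. Then $w_1$ is the mean waiting time under FCFS, and $w_\infty=\lim_Kw_K$ is that under SJF \cite{bab,wwb}. We write $w_0$ for the value of \eqref{means} at $\ell_{k-1}=\ell_k=0$, the mean waiting time of a top level with negligible load. Define
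\begin{equation}\label{eta}
\eta_i=\rho_i\ \ \text{(gated)},\qquad
\eta_i=\frac{\rho_i}{1+2\sum_{j<i}\rho_j}\ \ \text{(globally gated)},\qquad
\eta_i=\frac{\rho_i}{1-\rho_i}\ \ \text{(exhaustive)}.
\end{equation}
For gated and exhaustive service, $w_1/w_0=1+\eta_i$. For globally gated service, $1<w_1/w_0\le1+\eta_i$, and the upper bound is approached when $E(C_{1,\mathit{res}})\to\infty$.

\subsection{Reduction to a convex curve}

Let $\F$ be the set of convex functions $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$. These functions are nondecreasing, and continuous except possibly at 1. We call $f$ \emph{regular} if its difference quotients are bounded and bounded away from zero. For a partition $\x$, given by $0=x_0\le\dots\le x_K=1$, put
\[
J(f;\x)=\sum_{k=1}^K(x_k-x_{k-1})\big(f(x_{k-1})+f(x_k)\big),\qquad
J_K(f)=\inf_{\x}J(f;\x),\qquad J_\infty(f)=2\int_0^1f(x)\dd x.
\]
For $f\in\F$, the sequence $J_K(f)$ decreases from $J_1(f)=1$ to $J_\infty(f)$. With $V_k=(x_k,f(x_k))$,
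\begin{equation}\label{area}
1-J(f;\x)=\sum_{k=1}^K\det(V_{k-1},V_k),
\end{equation}
which is twice the area of the convex hull of $V_0,\dots,V_K$.

\begin{lemma}\label{reduction}
Fix the discipline, $\lambda_i$ and $E(B_i)$. The distributions on $[0,\infty)$ with this mean correspond one-to-one to the continuous $f\in\F$, in such a way that, whenever $E(B_i^2)<\infty$,
\begin{equation}\label{wJ}
w_K=w_0+(w_1-w_0)J_K(f),\qquad K=1,2,\dots,\infty.
\end{equation}
If $f$ is regular, then $B_i$ is bounded and bounded away from zero.
\end{lemma}
\begin{proof}
Let $L$ be the Lorenz curve of $B_i$, so that $L(0)=0$ and $E(B_i)L'$ is the quantile function. It ranges over the continuous members of $\F$. Every assignment has $\ell_k\ge L(u_k)$. Thresholds on the service time, with randomisation at atoms, give equality for all $k$ and any prescribed $u_1\le\dots\le u_{K-1}$. Since \eqref{means} increases in $\ell_{k-1}$ and $\ell_k$, we may take $\ell_k=L(u_k)$. For gated and globally gated service, $E(W_{ik})=w_0+(w_1-w_0)(\ell_{k-1}+\ell_k)$, so the lemma holds with $f=L$.

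For exhaustive service we apply the projective map
\[
(u,\ell)\mapsto(x,y)=\Big(\frac{u-\rho_i\ell}{1-\rho_i\ell},\ \frac{(1-\rho_i)\ell}{1-\rho_i\ell}\Big).
\]
It is a bijection of the triangle $0\le\ell\le u\le1$ that fixes the vertices, and both it and its inverse map segments to segments. Hence it permutes the compact convex subsets that contain the diagonal and meet the side $u=1$ in $(1,1)$ only. These sets are the regions between the diagonal and the graph of a continuous member of $\F$. So the graph of $L$ is mapped, with its order preserved, onto the graph of a continuous $f\in\F$, and each such $f$ occurs once.

Let $(x_k,y_k)$ be the image of $(u_k,\ell_k)$, and put $q_k=1/(1-\rho_i\ell_k)=1+\eta_iy_k$. From $1-x_k=(1-u_k)q_k$ we get
\[
(u_k-u_{k-1})q_{k-1}q_k=(x_k-x_{k-1})(q_{k-1}+q_k)+(1-x_k)q_k-(1-x_{k-1})q_{k-1}.
\]
Summation shows that the mean waiting time is $w_0(1+\eta_iJ(f;\x))$, which gives \eqref{wJ}. Finally, almost everywhere,
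\[
L'(u)=\frac{f'(x)}{1-\rho_i+\rho_i\big(f(x)+(1-x)f'(x)\big)}.
\]
By convexity $0\le f(x)+(1-x)f'(x)\le1$, so $f'(x)\le L'(u)\le f'(x)/(1-\rho_i)$.
\end{proof}

When several queues share their levels, the average number of levels per queue need not be an integer. We therefore define $J_\xi(f)$ for real $\xi\ge1$ by linear interpolation.

\begin{lemma}\label{dowker}
For $f\in\F$, the function $\xi\mapsto J_\xi(f)$ is convex.
\end{lemma}
\begin{proof}
Let $K\ge2$, and take partitions $\x$ and $\x'$ with $K-1$ and $K+1$ intervals. Let $j\ge1$ be the smallest index with $x'_{j+1}\le x_j$. Then $x_{j-1}\le x'_j\le x'_{j+1}\le x_j$. The partitions
\[
(x_0,\dots,x_{j-1},x'_{j+1},\dots,x'_{K+1})\qquad\text{and}\qquad(x'_0,\dots,x'_j,x_j,\dots,x_{K-1})
\]
both have $K$ intervals. By \eqref{area}, the sum of their $J$-values is
\[
J(f;\x)+J(f;\x')-\det(V'_j-V_{j-1},\,V_j-V'_{j+1}).
\]
The determinant is nonnegative because $f$ is convex. Hence $2J_K\le J_{K-1}+J_{K+1}$.
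\end{proof}

\section{The worst-case curves}\label{worst}

In this section we fix a real number $\xi>1$, write $n=\xi-1$, and find the largest value of $J_\xi(f)$ for given $J_\infty(f)$. Dependence on $\xi$ is mostly suppressed.

\subsection{Construction}

Let $Z_0=0,Z_1,Z_2,\dots$ be a random walk with steps uniform on $[-1,1]$, and let $\tau$ be the first $m$ with $Z_m\notin[0,n]$. On $L^2(0,n)$ define
\[
(T\psi)(s)=\frac12\int_0^n\ind{|s-t|\le1}\,\psi(t)\dd t.
\]
This operator is compact and self-adjoint. Its kernel is nonnegative and has a strictly positive iterate. By Jentzsch's theorem, its norm $c=c(\xi)$ is a simple eigenvalue with a positive eigenfunction $\phi$, which we normalise by $\int\phi=1$. Simplicity gives $\phi(s)=\phi(n-s)$. Also $c=\int\phi\,T1<1$.

For $0<z<1/c$ consider the measure
\[
\mu(\cdot)=\sum_{m\ge0}z^mP(Z_m\in\cdot\,,\ \tau>m).
\]
It consists of a unit atom at 0 and the density $z(1-zT)^{-1}\psi_1$ on $(0,n)$, where $\psi_1(s)=\frac12\ind{s\le1}$. In particular it is finite. For $s\in\mathbb R$ put
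\[
\alpha=1/\mu([0,n]),\qquad X(s)=\alpha\,\mu((-\infty,s]),\qquad Y(s)=1-X(n-s),\qquad\Gamma(s)=(X(s),Y(s)).
\]
Thus $\Gamma=(0,0)$ for $s<0$ and $\Gamma=(1,1)$ for $s>n$, while $\Gamma(0)=(\alpha,0)$ and $\Gamma(n)=(1,1-\alpha)$. Conditioning on the last step of the walk gives
\begin{equation}\label{ode}
\Gamma'(s)=\frac z2\big(\Gamma(s+1)-\Gamma(s-1)\big)\qquad\text{for almost all }s\in(0,n).
\end{equation}
So $X$ and $Y$ are Lipschitz on $[0,n]$. They increase strictly there, because the walk can reach every subinterval before time $\tau$. We also define
\begin{equation}\label{kappa}
\kappa(z)=\int_{n-1}^n(1-X(s))\dd s=\alpha\int(t+1-n)^+\mu(\mathrm dt)=2\alpha\,E[z^{\tau-1};Z_\tau>n].
\end{equation}
The last equality holds because a step from $t\in[0,n]$ passes $n$ with probability $(t+1-n)^+/2$. The candidate for the worst case is the function $f_z$ given by
\[
f_z=0\ \text{ on }[0,\alpha],\qquad f_z(X(s))=Y(s)\ \text{ for }0\le s<n,\qquad f_z(1)=1.
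\]

\begin{lemma}\label{chords}
If $a\le b$, $a'\le b'$, $a\le a'$ and $b\le b'$, then
\begin{equation}\label{turn}
\det\big(\Gamma(b)-\Gamma(a),\ \Gamma(b')-\Gamma(a')\big)\ge0.
\end{equation}
In particular, $f_z\in\F$.
\end{lemma}
\begin{proof}
For any curve it suffices to check \eqref{turn} when $b\le a'$. Indeed, overlapping intervals split into three consecutive ones, and $\det(A+B,B+C)=\det(A,B)+\det(A,C)+\det(B,C)$.

Let $\Gamma_0(s)=(\ind{s\ge0},\ind{s>n})$, and
\[
\Gamma_{m+1}(s)=\Gamma_0(s)+\int_0^n\ind{t\le s}D_m(t)\dd t,\qquad D_m(t)=\frac z2\big(\Gamma_m(t+1)-\Gamma_m(t-1)\big).
\]
These curves correspond to the partial sums of the series for $\mu$, so $\alpha\Gamma_m\to\Gamma$ pointwise. Clearly $\Gamma_0$ satisfies \eqref{turn}. If $\Gamma_m$ does, then $\det(D_m(t),D_m(t'))\ge0$ for $t\le t'$. The increments of $\Gamma_{m+1}$ are, in this order, a jump $(1,0)$, the nonnegative vectors $D_m(t)\dd t$, and a jump $(0,1)$. Each of these has a nonnegative determinant with every later one. By bilinearity $\Gamma_{m+1}$ satisfies \eqref{turn}, and in the limit so does $\Gamma$.

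It follows that $f_z$ is convex on $[\alpha,1)$. It is nondecreasing and jumps upwards at 1, so it is convex on $[0,1]$.
\end{proof}

\subsection{A sharp inequality}

\begin{theorem}\label{sharp}
For $0<z<1/c(\xi)$ and every $f\in\F$,
\begin{equation}\label{main}
J_\xi(f)\le\frac{J_\infty(f)}z+\kappa(z).
\end{equation}
Equality holds if and only if $f=f_z$.
\end{theorem}
\begin{proof}
\emph{The inequality.} Let $t\in(0,1)$ be such that $n-t$ is not an integer. Let $p=p(t)$ be the number of points $t,t+1,\dots$ that lie in $(0,n)$. The points
\[
x_k=X(t+k-1),\qquad k=0,\dots,p+1,
\]
form a partition $\x(t)$ with $p+1$ intervals, and
\[
J(f;\x(t))=\sum_{k=1}^pf(x_k)(x_{k+1}-x_{k-1})+1-x_p.
\]
If $t$ is uniform on $(0,1)$, then $p\in\{\lfloor n\rfloor,\lceil n\rceil\}$ has mean $n$, and $t+p-1$ is uniform on $(n-1,n)$. Using \eqref{ode} in the last step, we find
\begin{align}
J_\xi(f)=\int_0^1J_{p(t)+1}(f)\dd t&\le\int_0^1J(f;\x(t))\dd t\label{average}\\
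&=\int_0^nf(X(s))\big(X(s+1)-X(s-1)\big)\dd s+\kappa(z)\nonumber\\
&=\frac2z\int_\alpha^1f(x)\dd x+\kappa(z).\nonumber
\end{align}
This proves \eqref{main}. Equality holds precisely when $f=0$ on $[0,\alpha]$ and, for almost all $t$, the partition $\x(t)$ is optimal among those with $p(t)+1$ intervals.

\emph{Equality for $f_z$.} Fix $t_0$ as above, and let $p=p(t_0)$. We show that $\x(t_0)$ is optimal for $f_z$. Take any partition with $p+1$ intervals. Among $V_1,\dots,V_p$, replace those with $x_k<\alpha$ by $\Gamma(0)$ and those with $x_k=1$ by $\Gamma(n)$. The convex hull can only grow. By \eqref{area}, it therefore suffices to show that
\[
A(\mathbf s)=\sum_{k=1}^{p+1}\det\big(\Gamma(s_{k-1}),\Gamma(s_k)\big),\qquad
s_0=t_0-1,\quad0\le s_1\le\dots\le s_p\le n,\quad s_{p+1}=t_0+p,
\]
is maximal at $s_k=t_0+k-1$. We move an arbitrary $\mathbf s$ to this point in two stages.

First let $s_k(t)=\min(s_k,t+k-1)$ for $t\ge t_0$. This sequence is admissible, its two ends are fixed, and it equals $\mathbf s$ for large $t$. The function $A(\mathbf s(t))$ is Lipschitz, and almost everywhere
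\[
\frac{\mathrm d}{\mathrm dt}A(\mathbf s(t))=\sum_{k:\ t+k-1<s_k}\det\Big(\Gamma'(s_k(t)),\ \Gamma(s_{k+1}(t))-\Gamma(s_{k-1}(t))\Big).
\]
For each $k$ in this sum we have $s_k(t)\in(0,n)$, $s_{k-1}(t)\le s_k(t)-1$ and $s_{k+1}(t)\le s_k(t)+1$. By \eqref{ode} and \eqref{turn}, every term is nonpositive. Hence $A(\mathbf s)\le A(\mathbf s(t_0))$.

Next let $\tilde s_k(t)=\max(s_k(t_0),t+k-1)$ for $t\le t_0$. This sequence is also admissible. It equals $\mathbf s(t_0)$ for very negative $t$, and $\tilde s_k(t_0)=t_0+k-1$. A moving coordinate now satisfies $\tilde s_{k\pm1}(t)\ge\tilde s_k(t)\pm1$, so every term of the derivative is nonnegative. Hence $A(\mathbf s(t_0))\le A(\tilde{\mathbf s}(t_0))$, as required.

\emph{Uniqueness.} Suppose that $f$ gives equality. For almost all $t$, the partition $\x(t)$ is optimal, its points are distinct, and $f$ is differentiable at $x_1,\dots,x_p$. The first-order conditions read
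\[
f'(x_k)(x_{k+1}-x_{k-1})=f(x_{k+1})-f(x_{k-1}).
\]
So $\widetilde Y=f\circ X$ satisfies the scalar version of \eqref{ode}. It vanishes for $s\le0$, is locally Lipschitz on $[0,n)$, and jumps to 1 at $n$, by an amount $\beta\ge0$ say. Therefore $\widetilde Y'$ is bounded and
\[
(1-zT)\widetilde Y'=\frac z2\,\beta\,\ind{s>n-1}.
\]
The function $Y'$ satisfies the same equation with $\alpha$ in place of $\beta$. As $1-zT$ is invertible, $\widetilde Y'=(\beta/\alpha)Y'$. Both $\widetilde Y$ and $Y$ have total increase 1, so $\beta=\alpha$ and $f=f_z$.
\end{proof}

\begin{remark}
For gated service $f_z$ is itself a Lorenz curve, in a limiting sense. A fraction $\alpha$ of the customers have negligible service times, and a negligible fraction of the customers bring a fraction $\alpha$ of the work. The other service times are arranged so that a whole continuum of assignments is optimal.
\end{remark}

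\subsection{Limits and regular approximations}

\begin{lemma}\label{limits}
The function $v(z)=J_\infty(f_z)$ maps $(0,1/c)$ continuously onto $(0,1)$. Moreover, $\alpha\to0$ and $\kappa(z)\to1-c$ as $z\uparrow1/c$.
\end{lemma}
\begin{proof}
We have $v(z)=2\int_0^nY(s)X'(s)\dd s$, and $X'=\alpha z(1-zT)^{-1}\psi_1$ depends continuously on $z$ in $L^2$. So $v$ is continuous, and clearly $0<v<1$. As $z\downarrow0$, $\alpha\to1$ and $v(z)\le2(1-\alpha)\to0$.

As $z\uparrow1/c$, the spectral theorem shows that $(1-zc)(1-zT)^{-1}\psi_1$ converges in $L^2$ to a positive multiple of $\phi$. Hence $\alpha\to0$ and $X'\to\phi$. By symmetry also $Y'\to\phi$. Thus $v(z)\to(\int\phi)^2=1$. Finally, $v(z)\le J_\xi(f_z)\le1$, so $\kappa(z)=J_\xi(f_z)-v(z)/z\to1-c$.
\end{proof}

To obtain proper service time distributions we use, for $0<\varepsilon\le1$,
\begin{equation}\label{regular}
f_z^\varepsilon(x)=\max\{f_z(x),\ \varepsilon x,\ 1-(1-x)/\varepsilon\}.
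\end{equation}
This is a regular member of $\F$, with slopes in $[\varepsilon,1/\varepsilon]$. Since $f_z^\varepsilon\ge f_z$, we have $J_\xi(f_z^\varepsilon)\ge J_\xi(f_z)$. Furthermore, $J_\infty(f_z^\varepsilon)$ is continuous in $\varepsilon$, tends to $v(z)$ as $\varepsilon\downarrow0$, and equals 1 at $\varepsilon=1$.

\begin{lemma}\label{fraction}
Every $f\in\F$ satisfies $1-J_\xi(f)\ge c(\xi)(1-J_\infty(f))$. For each $c'>c(\xi)$ there is a regular $g\in\F$ with $1-J_\xi(g)<c'(1-J_\infty(g))$.
\end{lemma}
\begin{proof}
Let $z\uparrow1/c$ in \eqref{main} to get the first statement. Applied to the identity function, \eqref{main} gives $1-\kappa(z)\le1/z$. Hence $1-J_\xi(f_z)\le(1-v(z))/z$. Now take $g=f_z^\varepsilon$ with $1/z<c'$ and $\varepsilon$ small.
\end{proof}

\section{A queue with $K$ priority levels}\label{one}

We return to the polling model. In this section we fix $K\ge2$ and all data of the system, including $\lambda_i$ and $E(B_i)$, except for the distribution of $B_i$. The notation of Section \ref{worst} is used with $\xi=K$, so $n=K-1$.

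\subsection{The attainable mean waiting times}

Define the normalised mean waiting times $v_K=(w_K-w_0)/(w_1-w_0)$ and $v_\infty=(w_\infty-w_0)/(w_1-w_0)$, and the function
\[
\Psi_K(v)=\inf_{0<z<1/c(K)}\Big\{\frac vz+\kappa(z)\Big\},\qquad0<v<1.
\]

\begin{theorem}\label{region}
For gated, globally gated and exhaustive service, and at every load, the set of attainable pairs $(v_\infty,v_K)$ is
\[
\{(1,1)\}\ \cup\ \{(v,v'):\ 0<v<1,\ \ v\le v'<\Psi_K(v)\}.
\]
Each pair is attained by a service time that is bounded and bounded away from zero.
\end{theorem}
\begin{proof}
By Lemma \ref{reduction}, $(v_\infty,v_K)=(J_\infty(f),J_K(f))$ for a continuous $f\in\F$. So $0<v_\infty\le v_K\le1$, and deterministic service gives $(1,1)$.

Let $0<v<1$, and choose $z$ with $v(z)=v$. The function $f_z$ satisfies \eqref{main} for every value of the parameter, with equality at $z$. Hence $\Psi_K(v)=v/z+\kappa(z)=J_K(f_z)$. A continuous $f$ differs from $f_z$, so $J_\infty(f)=v$ implies $J_K(f)<\Psi_K(v)$.

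Conversely, let $v\le v'<\Psi_K(v)$. The function $\Psi_K$ is concave, hence continuous on $(0,1)$. So we can choose a new $z$ with $v(z)<v$ and $\Psi_K(v(z))>v'$. For a suitable $\varepsilon$, the function $g_1=f_z^\varepsilon$ has $J_\infty(g_1)=v$ and $J_K(g_1)>v'$. The piecewise linear $g_0\in\F$ with its only corner at $(1-v/2,v/2)$ has $J_\infty(g_0)=J_K(g_0)=v$. All convex combinations of $g_0$ and $g_1$ are regular and have $J_\infty=v$. Since $J_K$ is continuous in the supremum norm, one of them has $J_K=v'$.
\end{proof}

\begin{remark}
For gated service, $1-v_\infty$ is the Gini coefficient $G$ of $B_i$, and $1-v_K$ is the largest Gini coefficient that remains after averaging within $K$ groups. So $1-\Psi_K(1-G)$ is the best possible lower bound for the grouping problem of \cite{am,ds}. In Section \ref{numerical} we find $\Psi_2(v)=\sqrt v$, which is the classical inequality mentioned in Section \ref{intro}.
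\end{remark}

\subsection{The ratio to shortest-job-first}

For $\eta>0$, let $r_K(\eta)$ be the root $r>1$ of
\begin{equation}\label{root}
E\Big[r^{-\tau}\big(1+2\eta\,\ind{Z_\tau>K-1}\big)\Big]=1.
\end{equation}
It exists and is unique, because the left-hand side exceeds 1 at $r=1$ and decreases continuously to 0.

\begin{theorem}\label{ratio}
With $\eta_i$ as in \eqref{eta}, the supremum of $w_K/w_\infty$ over all distributions of $B_i$ with the given mean and a finite second moment is $r_K(\eta_i)$. If we write $r_K(\eta)=(\sinh\theta)/\theta$ with $\theta>0$, then
\begin{equation}\label{sandwich}
\frac{\operatorname{arcosh}(1+2\eta)}K\le\theta\le\frac{\operatorname{arcosh}(1+2\eta)}{K-1}.
\end{equation}
For fixed $K$ and $\eta\to\infty$, we have $r_K(\eta)\sim\frac12(2\eta/K!)^{1/K}$.
\end{theorem}
\begin{proof}
Put $r=r_K(\eta_i)$ and $z=1/r<1$. Since $1/\alpha=\sum_mz^mP(\tau>m)=(1-E[z^\tau])/(1-z)$, Equations \eqref{kappa} and \eqref{root} give $1+\eta_i\kappa(z)=r$. By \eqref{wJ}, the inequality $w_1/w_0\le1+\eta_i$, and \eqref{main},
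\[
\frac{w_K}{w_\infty}\le\frac{1+\eta_iJ_K(f)}{1+\eta_iJ_\infty(f)}\le\frac{1+\eta_i\kappa(z)+r\eta_iJ_\infty(f)}{1+\eta_iJ_\infty(f)}=r.
\]
The second inequality becomes an equality in the limit $\varepsilon\downarrow0$ for $f=f_z^\varepsilon$. The first is an equality for gated and exhaustive service. For globally gated service, note that $f_z^\varepsilon$ has slope $1/\varepsilon$ on $(1-\alpha\varepsilon,1)$ when $\varepsilon\le1-\alpha$. So $E(B_i^2)\ge E(B_i)^2\alpha/\varepsilon\to\infty$. The square of a cycle time is at least the sum of the squares of the service times in it, which gives $E(C_{1,\mathit{res}})\ge\lambda_iE(B_i^2)/2\to\infty$. Hence the first inequality is again tight in the limit.

Now let $r=r_K(\eta)=(\sinh\theta)/\theta$, and let $R$ be the event $\{Z_\tau>n\}$. For any $a$, the process $r^{-m}\cosh(\theta(Z_m+a))$ is a martingale that is bounded up to time $\tau$. Hence
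\[
E[r^{-\tau}\cosh(\theta(Z_\tau+a))]=\cosh(\theta a).
\]
For $a=0$ this gives $E[r^{-\tau}(1+(\cosh(\theta n)-1)\mathbf 1_R)]\le1$. Comparison with \eqref{root} shows that $\cosh(\theta n)\le1+2\eta$. Next take $a=1/2$. Outside $R$ we have $|Z_\tau+a|\le1/2$. Given $R$, $\tau$ and $Z_{\tau-1}$, the overshoot $Z_\tau-n$ is uniform on an interval $(0,d)$ with $d\le1$. So the conditional mean of $\cosh(\theta(Z_\tau+a))$ is at most
\[
\int_{K-1/2}^{K+1/2}\cosh(\theta s)\dd s=\cosh(\theta K)\,\frac{\sinh(\theta/2)}{\theta/2}\le\cosh(\theta K)\cosh(\theta/2).
\]
Therefore $E[r^{-\tau}(1+(\cosh(\theta K)-1)\mathbf 1_R)]\ge1$, and $\cosh(\theta K)\ge1+2\eta$. This proves \eqref{sandwich}.

Finally, \eqref{root} forces $r\to\infty$ as $\eta\to\infty$, so that $2\eta E[r^{-\tau};R]\to1$. On $R$ we have $\tau\ge K$, and $P(R,\tau=K)=P(Z_K>K-1)=1/(2^KK!)$. Hence $2\eta/((2r)^KK!)\to1$.
\end{proof}

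\begin{remark}\label{howmany}
The bounds \eqref{sandwich} determine the required number of levels up to one. To stay within a factor $(\sinh\theta)/\theta$ of SJF for all service time distributions, $K\ge\operatorname{arcosh}(1+2\eta_i)/\theta$ is necessary, and $K\ge1+\operatorname{arcosh}(1+2\eta_i)/\theta$ is sufficient.
\end{remark}

\section{Adding levels to one or more queues}\label{several}

Let $\mathcal Q$ be a nonempty set of queues, for instance a single queue or the whole system. For $K\ge|\mathcal Q|$, let $\bar w_K$ be the smallest mean waiting time of the customers of these queues when $K$ levels are available in total. Both the numbers $K_i\ge1$, with $\sum_{i\in\mathcal Q}K_i=K$, and the assignments are optimised. Let $\bar w_\infty$ be the value with SJF in each of these queues.

\begin{theorem}\label{budget}
Let $|\mathcal Q|\le K<M$ be integers. In every system of Section \ref{model},
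\begin{equation}\label{budgetineq}
\bar w_K-\bar w_M\ge c(M/K)\,(\bar w_K-\bar w_\infty).
\end{equation}
The constant is best possible for every choice of disciplines, arrival rates, mean service times and switch-over times: with any larger constant, \eqref{budgetineq} fails for some bounded service times in $\mathcal Q$.
\end{theorem}
\begin{proof}
Let $f_i$ be the curve of $Q_i$. By the proof of Lemma \ref{reduction}, partitions $\x_i$ give the mean waiting time $\sum_{i\in\mathcal Q}\omega_iJ(f_i;\x_i)$, up to a term that does not depend on them. Here $\omega_i>0$ is the difference $w_1-w_0$ for $Q_i$, multiplied by $\lambda_i/\sum_{j\in\mathcal Q}\lambda_j$. Put $\xi=M/K$.

\emph{The inequality.} Take optimal partitions with $K$ intervals in total. An interval $[x,x']$ of $Q_i$ contributes
\[
e=\omega_i\Big((x'-x)\big(f_i(x)+f_i(x')\big)-2\int_x^{x'}f_i\Big)
\]
to $\bar w_K-\bar w_\infty$. If $e>0$, shifting and rescaling both axes turns this piece of $f_i$ into some $g\in\F$. Then $e=b(1-J_\infty(g))$ with $b=\omega_i(x'-x)(f_i(x')-f_i(x))$, and the best division of the interval into $k$ parts saves $b(1-J_k(g))$.

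Choose $M-K\lfloor\xi\rfloor$ of the $K$ intervals uniformly at random. Divide these into $\lfloor\xi\rfloor+1$ parts and the others into $\lfloor\xi\rfloor$ parts. This uses exactly $M$ levels. By Lemma \ref{fraction}, the expected saving on our interval is $b(1-J_\xi(g))\ge c(\xi)e$. Summing over the intervals proves \eqref{budgetineq}.

\emph{Sharpness.} The idea is to take polygons with $K$ sides in total, and to put a thin copy of a bad curve on each side. Let $c'>c(\xi)$, take $g$ from Lemma \ref{fraction}, and put $h(s)=s-g(s)$. Fix any $K_i\ge1$ with sum $K$. Let $f_{i,0}$ be the piecewise linear interpolant of $(x+x^2)/2$ at the multiples of $1/K_i$, and let $h_i(x)=h(K_ix-\lfloor K_ix\rfloor)$. Let $\omega_i(0)$ be the weights of the system with curves $f_{i,0}$, and define
\[
f_{i,\varepsilon}=f_{i,0}-\varepsilon K_ih_i/\omega_i(0).
\]
The function $h$ is concave and Lipschitz and vanishes at 0 and 1, while the slope of $f_{i,0}$ jumps upwards at each corner. So for small $\varepsilon>0$, $f_{i,\varepsilon}$ belongs to $\F$ and has slopes in $[1/4,2]$. The corresponding service times are uniformly bounded and converge in distribution as $\varepsilon\downarrow0$. Their second moments therefore converge, and the weights satisfy $\omega_i(\varepsilon)\to\omega_i(0)$.

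In the perturbed system, let $\hat w$ be the mean waiting time for the partitions at the multiples of $1/K_i$. Arbitrary partitions $\x_i$ give the mean waiting time
\begin{equation}\label{perturb}
\hat w+\sum_i\omega_i(\varepsilon)\big(J(f_{i,0};\x_i)-J_\infty(f_{i,0})\big)-\varepsilon\sum_i\frac{\omega_i(\varepsilon)}{\omega_i(0)}K_iJ(h_i;\x_i).
\end{equation}
Let $m\in\{K,M\}$, and take optimal partitions with $m$ intervals in total. Then \eqref{perturb} is at most $\hat w$. Its first sum has nonnegative terms, and must therefore be $O(\varepsilon)$.

Every sequence $\varepsilon\downarrow0$ has a subsequence along which the numbers of intervals per queue are constant and the partitions converge. The limits $\x_i^*$ satisfy $J(f_{i,0};\x^*_i)=J_\infty(f_{i,0})$, so they contain all corners of $f_{i,0}$. They thus divide the $K$ sides into $m_1,\dots,m_K\ge1$ parts, with $\sum_lm_l=m$. By Lemma \ref{dowker},
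\[
\sum_iK_iJ(h_i;\x_i^*)\le\sum_{l=1}^K\big(1-J_{m_l}(g)\big)\le K\big(1-J_{m/K}(g)\big).
\]
Since $h_i$ is continuous, it follows from \eqref{perturb} that
\[
0\le\hat w-\bar w_m\le\varepsilon K\big(1-J_{m/K}(g)\big)+o(\varepsilon).
\]
In particular $\bar w_K=\hat w+o(\varepsilon)$. Also $\hat w-\bar w_\infty=\varepsilon K(1-J_\infty(g))+o(\varepsilon)$. Therefore
\[
\limsup_{\varepsilon\downarrow0}\frac{\bar w_K-\bar w_M}{\bar w_K-\bar w_\infty}\le\frac{1-J_\xi(g)}{1-J_\infty(g)}<c'.
\]
\end{proof}

In this construction the gap $\bar w_K-\bar w_\infty$ is small. For one queue that starts from FCFS, Theorem \ref{region} gives the sharp bound for every size of the normalised gap.

\begin{remark}
For $1<\xi\le2$ the kernel of $T$ is constant, so $c(\xi)=(\xi-1)/2$. Doubling the number of levels thus at least halves the gap to SJF, and no more can be promised, however large $K$ is. The case $M=K+1$ reads
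\[
\bar w_K-\bar w_\infty\le2K(\bar w_K-\bar w_{K+1}).
\]
This is the sharp factor by which the benefit of all further levels can exceed the benefit of the next one.
\end{remark}

\begin{remark}
For $\xi\ge2$ we have
\[
\frac{\xi-1}\pi\sin\frac\pi{\xi-1}\le c(\xi)\le\frac\xi\pi\sin\frac\pi\xi,
\]
so $1-c(\xi)\sim\pi^2/(6\xi^2)$ as $\xi\to\infty$. To prove this, note that averaging over $[s-1,s+1]$ multiplies a sinusoid of frequency $\nu$ by $(\sin\nu)/\nu$. The operator $T$ omits the part of the average outside $[0,n]$. For $\sin(\pi s/n)$ the omitted part is nonpositive. For $\sin(\pi(s+\frac12)/\xi)$ it is nonnegative, because this function is odd about $-\frac12$ and about $n+\frac12$, and positive in between. Integrating the two resulting inequalities against $\phi$ gives the bounds.
\end{remark}

\section{Numerical example}\label{numerical}

For $\xi=K$ an integer, put $\vartheta=z/2$ and $X_k(t)=X(t+k-1)$ for $0\le t\le1$ and $k=1,\dots,K-1$. With $X_0=0$ and $X_K=1$, Equation \eqref{ode} becomes the linear system
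\[
X_k'=\vartheta(X_{k+1}-X_{k-1}),\qquad X_k(1)=X_{k+1}(0),\qquad k=1,\dots,K-1.
\]
Its solution gives $\alpha=X_1(0)$ and $\kappa=1-\int_0^1X_{K-1}(t)\dd t$:
\begin{align*}
K&=2:&\alpha&=1-\vartheta,&\kappa&=\vartheta/2,\\
K&=3:&\alpha&=\frac{2-2\sin\vartheta-\cos\vartheta}{1-\sin\vartheta},&\kappa&=1-\frac{2\cos\vartheta+\sin\vartheta-2}{\vartheta(1-\sin\vartheta)},\\
K&=4:&\alpha&=1-\vartheta\gamma/2,&\kappa&=1-\gamma/2+\vartheta\gamma^2/8,
\end{align*}
where $\gamma=1+1/\big(1-\sqrt2\tan(\vartheta/\sqrt2)\big)$. For two levels this yields $\Psi_2(v)=\sqrt v$ and $r_2(\eta)=(1+\sqrt{1+\eta})/2$. By Lemma \ref{limits}, $1/c(K)$ is the smallest $z>0$ at which the expression for $\alpha$ vanishes. Hence
\[
c(2)=\frac12,\qquad c(3)=\frac1{2\arctan(3/4)}=0.7769\ldots,\qquad c(4)=0.8783\ldots
\]
The eigenvalue $2c(3)$ was computed before by Korsky, Saffat and Aiylam \cite{ksa}, in a count of Lipschitz functions on grids.

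In the two-queue example of \cite{bab}, $\rho_1=0.6$ and the service times are exponential, so their Gini coefficient is $1/2$. Under gated service this means that $v_\infty=1/2$, and \cite{bab} reports $w_\infty=10.38$. For $K=2,3,4$ we find $\Psi_K(1/2)\approx0.707$, $0.587$ and $0.546$. Without any threshold being computed, Theorem \ref{region} then bounds $w_2$, $w_3$ and $w_4$ by approximately $11.37$, $10.80$ and $10.60$.

Table \ref{tab} shows what can happen when only the mean service time is known. Its first two rows have the load of this example, and confirm the observation in \cite{bab} for all distributions: four levels come within $6\%$ of SJF. The last two rows show that the observation does not extend to a heavily loaded exhaustive queue. By Remark \ref{howmany}, a guarantee of $10\%$ at load $0.99$ takes eight or nine levels.

\begin{table}[h!]
\begin{center}
\begin{tabular}{lr|rrrr}
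discipline&$\rho_i$&FCFS&$K=2$&$K=3$&$K=4$\\\hline
gated&0.6&60&13.2&5.1&2.6\\
exhaustive&0.6&150&29.1&10.9&5.6\\
exhaustive&0.9&900&108&36.7&18.1\\
exhaustive&0.99&9900&450&121&54.3
\end{tabular}
\end{center}
\caption{Worst-case excess of the mean waiting time over SJF, in percent (rounded): $100\eta_i$ for FCFS and $100(r_K(\eta_i)-1)$ for $K$ optimal levels.\label{tab}}
\end{table}

\end{document}
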